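# A Sharp Look-Ahead Law for Linear-Span Methods for Monotone Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Keywords:** Monotone nonlinear equations; Inertial extrapolation; Multi-step method; Projection method; Proximal point method; Complexity lower bound

**Abstract.** We determine how the worst-case rate of linear-span methods for $L$-Lipschitz monotone equations depends on their look-ahead. Such a method can be split into a base sequence, which accumulates residuals with nonnegative weights, and evaluation points, which differ from the base points by signed combinations of residuals. The look-ahead $\lambda_k$ is the $\ell^1$ norm of the $k$th signed combination. Let $R$ bound the initial distance to a solution. We prove that, in Hilbert space, the optimal worst-case residual under the budget $\sum_k\lambda_k^2\le S^2$ has order $R\min\{L,1/S\}$. Thus the Brézis–Lions estimate for the proximal point method limits every linear-span method, whatever its memory, inertia or adaptivity. For explicit methods with $N$ evaluations and $\lambda_k\le\Lambda/L$, in dimension larger than $N$, the optimal residual has order
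$$LR\big/\max\{1,\min\{\Lambda\sqrt N,\sqrt{\Lambda N},N\}\},$$
and a hyperplane projection method attains it. All orders hold up to absolute constants, which are not optimized.

## 1. Introduction

Many equilibrium, saddle-point and inverse problems reduce to an equation

$$F(x^*)=0, \tag{1.1}$$

where $F$ is monotone and $L$-Lipschitz continuous. Methods for large systems usually form their iterates from linear combinations of computed values of $F$. We ask which feature of these combinations determines the speed of the method. Throughout, $R$ bounds the distance from the starting point to a solution.

Hyperplane projection methods [13] evaluate $F$ at a trial point and project onto a separating hyperplane. Inertial terms [1] and multi-step information [6] are often added in the hope of acceleration. Sukprasert [14] combines both in a self-adaptive method, AIMSPM, and proves global convergence. That paper notes that its analysis gives no complexity ordering among the competing methods.

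Two worst-case rates are well understood. Anchored methods [7, 15] reach the residual $O(LR/N)$ after $N$ evaluations, which is optimal in high dimension [10, 15]. The extragradient and optimistic gradient methods have the slower rate $N^{-1/2}$. Golowich et al. [3, 4] proved lower bounds of this order for stationary linear iterations with fixed finite memory. Their class excludes coefficients that vary with time or depend on the iterates, as those of projection methods do. Lower bounds for time-varying coefficients have recently been obtained for gradient descent and the heavy-ball method in convex minimization [8, 9]. For saddle-point problems, negative momentum is known to be useful [12].

The model for our result is the theorem of Brézis and Lions [2]. The proximal point method with steps $\lambda_k$ has residual at most $R(\sum_k\lambda_k^2)^{-1/2}$, and a plane rotation shows that this method needs $\sum_k\lambda_k^2=\infty$. See also [5]. We attach a sequence $\lambda_k$, the *look-ahead*, to an arbitrary linear-span method and show that the same expression limits its speed. Nonnegative inertia of any depth and size adds nothing to the look-ahead.

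Our contributions are the following.

(i) For every $S>0$ there is one linear problem in $\ell^2$ on which every linear-span run with $\sum_k\lambda_k^2\le S^2$ keeps its residual above $cR\min\{L,1/S\}$, where $c>0$ is absolute. The number of steps is unlimited, implicit steps are allowed, and no stability or Fejér property is assumed. The proximal point method attains this order for every look-ahead sequence (Theorem 4.5).

(ii) For explicit linear-span methods with $\lambda_k\le\Lambda/L$, in sufficiently high dimension, the optimal number of evaluations needed to reach a residual $\varepsilon<cLR$ is
$$\Theta\!\left(\frac{LR}{\varepsilon}+\Big(\frac1\Lambda+\frac1{\Lambda^2}\Big)\frac{L^2R^2}{\varepsilon^2}\right)$$
(Theorem 4.6). In particular, the rate $O(LR/N)$ requires look-ahead of order $N/L$.

(iii) A hyperplane projection method with an anchored trial phase attains the bound in (ii) for every $\Lambda$.

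(iv) With inertia bounded below one and a bounded multi-step coefficient, AIMSPM has worst-case rate no better than $N^{-1/2}$ (Corollary 5.2).

The lower bounds are the main new results. The upper bounds combine known tools from [2, 7, 13]. The constant $c$ given by our proof is very small (below $e^{-4000}$), so the results concern orders of complexity. They do not rank methods on particular test problems.

Section 2 defines look-ahead and collects two preliminary results. Section 3 presents the projection method. Section 4 proves the main theorems, Section 5 applies them to inertial methods, and Section 6 concludes.

## 2. Preliminaries

Let $\mathcal H$ be a real Hilbert space, for example $\mathbb R^n$, and let $x_0\in\mathcal H$ be the starting point.

**Assumption 2.1.** *The mapping $F:\mathcal H\to\mathcal H$ satisfies:*

(A1) *$F(x^*)=0$ for some $x^*$ with $\|x_0-x^*\|\le R$;*

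(A2) *$\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$;*

(A3) *$\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y$.*

**Definition 2.2.** *A* run *from $x_0$ is a finite or infinite sequence of evaluation points $y_k$ and base points $x_k$, $k\ge1$, together with real weights such that*

$$y_k=x_{k-1}-\sum_{j=1}^k a_{k,j}F(y_j),\qquad x_k=x_{k-1}-\sum_{j=1}^k b_{k,j}F(y_j),\qquad b_{k,j}\ge0. \tag{2.1}$$

*Its* look-ahead *at step $k$ is*

$$\lambda_k=\sum_{j=1}^k|a_{k,j}|.$$

*The run is* explicit *if $a_{k,k}=0$ for every $k$.*

The weights may be chosen in any way: in advance, adaptively, at random, or with full knowledge of $F$. The $b_{k,j}$ may be arbitrarily large. Note that $\lambda_k$ measures coefficients, as a step size does, and is not a Euclidean distance.

**Remark 2.3.** Every linear-span method $y_k=x_0-\sum_{j<k}c_{k,j}F(y_j)$ is an explicit run. One may simply take $b_{k,j}=0$. One may also set
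$$\bar c_{k,j}=\max\{0,c_{j+1,j},\dots,c_{k,j}\},\qquad x_{k-1}=x_0-\sum_{j<k}\bar c_{k,j}F(y_j).$$
Then $\lambda_k=\sum_{j<k}(\bar c_{k,j}-c_{k,j})$ is the total amount by which the weights have fallen from their peaks. Our lower bounds hold for every representation of a method in the form (2.1), and hence for the one with the least look-ahead.

The proximal point method $x_k=y_k=(I+\lambda_kF)^{-1}x_{k-1}$ is the run with $a_{k,k}=b_{k,k}=\lambda_k$ and all other weights zero.

**Lemma 2.4** (Brézis and Lions [2]). *Under Assumption 2.1, the proximal point method satisfies*
$$\|F(x_N)\|\le R\min\Big\{L,\Big(\sum_{k=1}^N\lambda_k^2\Big)^{-1/2}\Big\}.$$

*Proof.* Monotonicity at $x_k$ and $x_{k-1}$ gives $\|F(x_k)\|\le\|F(x_{k-1})\|$, and $\|F(x_0)\|\le LR$. Monotonicity at $x_k$ and $x^*$ gives
$$\|x_k-x^*\|^2+\lambda_k^2\|F(x_k)\|^2\le\|x_{k-1}-x^*\|^2.$$
Summing over $k$ completes the proof. ∎

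We use three standard facts from potential theory [11].

- Harmonic measure is conformally invariant.
- The harmonic measure at infinity of the complement of an interval is the arcsine distribution.
- If $V$ is subharmonic near the closure of a bounded domain $\Omega$, and $\nu$ is the harmonic measure at $z_0\in\Omega$, then $V(z_0)\le\int_{\partial\Omega}V\,d\nu$.

**Lemma 2.5.** *Let $0<r_0\le\delta\le1/10$ and*
$$\Omega=\{z\in\mathbb C:|z|<1,\ \operatorname{Re}z>0\}\setminus[2\delta,1).$$
*Let $\nu$ be the harmonic measure of $\Omega$ at $r_0$, with complex conjugate boundary points identified. There is a number $A$ with $r_0^2/2\le A\le2\delta^2$ such that:*

(a) *on the slit $z=r\in[2\delta,1]$, we have $d\nu\ge A(r^{-3}-r)\,dr$;*

(b) *on the arc $|z|=1$, parametrized by $\sigma=\operatorname{Re}z\in[0,1]$, we have $d\nu\le8A\sigma\,d\sigma$;*

(c) *on the segment $\mathcal I=\{\pm i\omega:0\le\omega\le1\}$, we have $d\nu\le2r_0\,\omega^{-2}d\omega$, and $\nu(\mathcal I)\ge1/2$.*

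*Proof.* Put $\Phi(z)=2z^2/(1+z^4)$, $s_0=\Phi(r_0)$ and $s_1=\Phi(2\delta)$. Then
$$r_0^2\le s_0\le2r_0^2,\qquad 7\delta^2\le s_1\le8\delta^2.$$
The map $\Phi$ sends $\Omega$ conformally onto $\mathbb C\setminus((-\infty,0]\cup[s_1,\infty))$. The further map $s\mapsto1/(s-s_0)$ sends the two rays to an interval and $s_0$ to infinity. Pulling back the arcsine distribution gives

$$d\nu=\frac{A\,|ds|}{|s-s_0|\sqrt{s(s-s_1)}},\qquad A=\frac{\sqrt{s_0(s_1-s_0)}}{\pi}.$$

The bounds on $A$ follow from those on $s_0$ and $s_1$.

On the slit, the density is at least $A/s^2$, and $1/s=(r^{-2}+r^2)/2$. This gives (a). On the arc, $|s|\ge1$, the density is at most $2A/s^2$, and $1/s=2\sigma^2-1$. This gives (b).

On $\mathcal I$ we have $s\le-\omega^2$ and $|ds|\le4\omega\,d\omega$, and the density is at most $\sqrt{s_0}/(\pi|s|^{3/2})$. This gives the first part of (c). Finally, the ray $[s_1,\infty)$ has measure $\frac2\pi\arcsin\sqrt{s_0/s_1}<0.4$, and the arc has measure at most $4A\le0.08$. Hence $\nu(\mathcal I)\ge1/2$. ∎

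## 3. Proposed Anchored Projection Method

The method keeps the projection correction of [13, 14]. It replaces the line search by $M$ steps of the fast extragradient iteration of Lee and Kim [7].

### 3.1. Anchored trial phase

Let $x$ be the current base point and $0<\gamma\le1/L$. Set $z_0=x$ and, for $i=0,\dots,M-1$,

$$\begin{aligned}z_{i+1/2}&=x+\tfrac{i}{i+1}\big(z_i-x-\gamma F(z_i)\big),\\ z_{i+1}&=x+\tfrac{i}{i+1}(z_i-x)-\gamma F(z_{i+1/2}).\end{aligned} \tag{3.1}$$

Since $z_{1/2}=z_0$, the phase uses $2M$ evaluations, including $F(z_M)$. By induction, $z_i-x$ and $z_{i+1/2}-x$ are combinations of earlier residuals whose coefficients have $\ell^1$ norm at most $i\gamma$. The look-ahead is therefore at most $M\gamma$.

The next inequality is the Lyapunov estimate of [7]. We include its short proof.

**Lemma 3.1.** *Under Assumption 2.1, $\langle F(z_M),x-z_M\rangle\ge\frac{\gamma M}{2}\|F(z_M)\|^2$.*

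*Proof.* Write $g=F(z_i)$, $h=F(z_{i+1/2})$ and $g^+=F(z_{i+1})$, and put
$$Q=(i+1)^2\langle g^+,h\rangle-i(i+1)\langle g,h\rangle.$$
By (3.1),
$$i(z_{i+1}-z_i)=x-z_{i+1}-(i+1)\gamma h,\qquad (i+1)(z_{i+1}-z_i)=x-z_i-(i+1)\gamma h.$$
Thus $i(i+1)\langle g^+-g,z_{i+1}-z_i\rangle\ge0$ becomes
$$(i+1)\langle g^+,z_{i+1}-x\rangle-i\langle g,z_i-x\rangle\le-\gamma Q.$$
Lipschitz continuity gives $(i+1)\|g^+-h\|\le\|(i+1)h-ig\|$, that is,
$$(i+1)^2\|g^+\|^2-i^2\|g\|^2\le2Q.$$
Hence $\frac\gamma2i^2\|F(z_i)\|^2+i\langle F(z_i),z_i-x\rangle$ is nonincreasing in $i$. It vanishes at $i=0$. ∎

### 3.2. Projection correction

**Algorithm 1** (Anchored projection method).

- **Initialization.** Given $x_0$, $L$, $\Lambda>0$ and $N$, set $x=x_0$, $\gamma=\min\{\Lambda,1\}/L$ and $M=\max\{1,\lfloor\min\{\Lambda,N/2\}\rfloor\}$.
- **Step 1.** Compute $z_M$ from (3.1). If $F(z_M)=0$, stop.
- **Step 2.** Set $\xi=\langle F(z_M),x-z_M\rangle/\|F(z_M)\|^2$.
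- **Step 3.** Replace $x$ by $x-\xi F(z_M)$ and return to Step 1.
- **Output.** After $N$ evaluations, or on stopping, return the evaluated point with the smallest residual.

Lemma 3.1 gives $\xi\ge\gamma M/2>0$. So Algorithm 1 is an explicit run with look-ahead at most $M\gamma\le\Lambda/L$. Define

$$\varphi(N,\Lambda)=\max\big\{1,\min\{\Lambda\sqrt N,\sqrt{\Lambda N},N\}\big\}. \tag{3.2}$$

**Proposition 3.2.** *Under Assumption 2.1, the output of Algorithm 1 has residual at most $8LR/\varphi(N,\Lambda)$.*

*Proof.* The first residual is at most $LR$, which settles the case $\varphi=1$. Let $N\ge2$. Since $\langle F(z_M),z_M-x^*\rangle\ge0$,
$$\|x-\xi F(z_M)-x^*\|^2\le\|x-x^*\|^2-\xi^2\|F(z_M)\|^2.$$
Unless a zero is found, the method completes $\lfloor N/(2M)\rfloor\ge N/(4M)$ cycles. Summing over them and using $\xi\ge\gamma M/2$, we find a cycle with
$$\|F(z_M)\|\le\frac{4R}{\gamma\sqrt{MN}}.$$
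If $\Lambda\le1$, the right side is $4LR/(\Lambda\sqrt N)$. If $\Lambda\ge1$, then $\gamma=1/L$ and $M\ge\min\{\Lambda,N\}/4$. The claim follows in both cases. ∎

## 4. Complexity Analysis

The plane rotation does not give a lower bound for general runs. After a few forward steps its residuals positively span the plane, and the solution can then be reached with zero look-ahead. We therefore use an operator with continuous spectrum.

As in [10], a run on a linear problem is described by a scalar function, which must be small on the spectrum if the residual is small. We first control this function in the right half-plane by means of a delay equation. Lemma 2.5 then shows that it cannot be small on a segment of the imaginary axis.

### 4.1. The scalar recursion as a delay equation

Fix $N$ and weights as in (2.1). In Sections 4.1 and 4.2 we assume $\lambda_k\le1/4$ for all $k\le N$. Define $P_0=1$ and

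$$p_k(z)=P_{k-1}(z)+z\sum_{j\le k}a_{k,j}p_j(z),\qquad P_k(z)=P_{k-1}(z)+z\sum_{j\le k}b_{k,j}p_j(z). \tag{4.1}$$

These are rational functions with real coefficients. Their poles are real and have modulus at least $4$. Write $p=p_N$.

Replacing all $a_{k,j}$ by zero gives the polynomials
$$Z_0=1,\qquad Z_k(z)=Z_{k-1}(z)+z\sum_{j\le k}b_{k,j}Z_{j-1}(z).$$
They are weighted independence polynomials of interval graphs, the interval $[j,k]$ having weight $b_{k,j}$. Their coefficients are nonnegative. Hence
$$u(r)=\log Z_{N-1}(r),\qquad r\ge0,$$
is continuous and nondecreasing, with $u(0)=0$.

For each $\sigma>0$ we introduce a clock. Put $t_k=\log Z_k(\sigma)$ and $T=t_{N-1}=u(\sigma)$. Divide $[t_{k-1},t_k]$ into consecutive, possibly degenerate, intervals $I_{k,1},\dots,I_{k,k}$, so that $e^t$ increases by $\sigma b_{k,j}e^{t_{j-1}}$ across $I_{k,j}$. For $t$ in the interior of $I_{k,j}$, set
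$$j(t)=j,\qquad \ell(t)=t-t_{j-1}\ge0.$$

Given $z$ that is not a pole, put $\zeta=z/\sigma$ and $q_j=e^{-t_{j-1}}p_j(z)$. Let $h$ be the continuous solution on $[0,T]$ of

$$h'(t)=-h(t)+\zeta q_{j(t)},\qquad h(0)=1. \tag{4.2}$$

Across $I_{k,j}$, the function $e^th(t)$ changes by $zb_{k,j}p_j(z)$. Therefore $h(t_k)=e^{-t_k}P_k(z)$, and (4.1) gives

$$q_j=h(t_{j-1})+z\sum_{i\le j}a_{j,i}e^{t_{i-1}-t_{j-1}}q_i,\qquad p(z)=e^Tq_N. \tag{4.3}$$

We shall use the following **comparison principle**. Suppose that
$$g'(t)=-Kg(t)+\chi(t)g(t-\ell(t)),\qquad\chi\ge0,$$
and that a Lipschitz function $G$ with $G(0)=g(0)$ satisfies this relation almost everywhere with $\ge$ in place of equality. Then $G\ge g$. The same holds with both inequalities reversed. Indeed, on each $I_{k,j}$ the delayed argument is the fixed point $t_{j-1}$, which lies at or before the left endpoint. The claim follows by induction over the intervals.

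**Lemma 4.1.** *The ratio $u(r)/r$ is nonincreasing for $r>0$. For $K\ge2$, let*
$$X_K(\sigma)=K\int_0^T\min\{1,K\ell(t)\}\,dt.$$
*Then*

$$\tfrac15X_K(\sigma)\le Ku(\sigma)-u(K\sigma)\le X_K(\sigma), \tag{4.4}$$

*and*

$$Ku(\sigma)-u(K\sigma)\le\tfrac54K^2\big(2u(\sigma)-u(2\sigma)\big). \tag{4.5}$$

*Proof.* Let $K\ge1$. Apply (4.2) and (4.3) with all $a_{k,j}=0$ and $z=K\sigma$. The function $g(t)=e^{-(K-1)t}h(t)$ satisfies
$$g'(t)=-Kg(t)+Ke^{-(K-1)\ell(t)}g(t-\ell(t)),\qquad g(0)=1,\qquad g(T)=e^{u(K\sigma)-Ku(\sigma)}.$$
The constant $1$ is a supersolution. Hence $u(K\sigma)\le Ku(\sigma)$, which is the first assertion.

Now let $K\ge2$ and $E(t)=K\int_0^t\min\{1,K\ell(s)\}\,ds$. The function $e^{-E}$ is nonincreasing, and $1-e^{-(K-1)\ell}\le\min\{1,K\ell\}$. So $e^{-E}$ is a subsolution, which gives the upper bound in (4.4).

For $G=e^{-E/5}$ we have $G(t-\ell)\le e^{K\ell/5}G(t)$. Since $K-1-K/5\ge3K/10$,
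$$-KG(t)+Ke^{-(K-1)\ell}G(t-\ell)\le-K\big(1-e^{-3K\ell/10}\big)G(t)\le-\tfrac K5\min\{1,K\ell\}G(t)=G'(t).$$
So $G$ is a supersolution, which gives the lower bound.

Finally, $X_K(\sigma)\le(K/2)^2X_2(\sigma)$, and (4.5) follows from (4.4). ∎

For $0<\sigma\le1$ we now fix $K=2/\sigma$ and write
$$X(\sigma)=X_K(\sigma),\qquad Y(\sigma)=K\int_0^T\lambda_{j(t)}\,dt.$$
The quantity $X$ accounts for the delays in the base sequence, and $Y$ accounts for the look-ahead.

**Lemma 4.2.** *Let $0<\sigma\le1$.*

(a) *If $|z|\le1$ and $\operatorname{Re}z=\sigma$, then $\log|p(z)|\le u(\sigma)+X(\sigma)+Y(\sigma)+1$.*

(b) *We have $p(\sigma)>0$ and $|\log p(\sigma)-u(\sigma)|\le\sigma^2Y(\sigma)+1$.*

*Proof.* (a) Let $H(t)=\max_{s\le t}|h(s)|$. From (4.3) and $\lambda_i\le1/4$,
$$\max_{i\le j}|q_i|\le\tfrac43H(t_{j-1}),\qquad|q_j-h(t_{j-1})|\le2\lambda_jH(t_{j-1}).$$
Both $1$ and $|\zeta|$ are at most $K/2$, so (4.2) gives $|h'|\le2KH$. Consequently
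$$|h(t)-h(t-\ell(t))|\le2\min\{1,K\ell(t)\}H(t).$$
Write (4.2) as $h'=(\zeta-1)h+\zeta(q_{j(t)}-h)$. The number $\zeta-1$ is purely imaginary, so variation of constants gives
$$H(t)\le1+\int_0^tK\big(\min\{1,K\ell(s)\}+\lambda_{j(s)}\big)H(s)\,ds.$$
By Gronwall's inequality, $H(T)\le e^{X(\sigma)+Y(\sigma)}$. Since $|p(z)|\le\frac43e^TH(T)$, part (a) follows.

(b) Evaluate (4.1) at $z=\sigma$, and suppose inductively that $1=P_0\le\dots\le P_{k-1}$ and $p_1,\dots,p_{k-1}>0$. Then $\max_{j\le k}|p_j|\le\frac43P_{k-1}$, so
$$p_k=(1+\epsilon_k)P_{k-1},\qquad|\epsilon_k|\le\tfrac43\sigma\lambda_k\le\tfrac13.$$
Hence $p_k>0$ and $P_k\ge P_{k-1}$, which completes the induction.

Equation (4.2) now reads $h'(t)=-h(t)+(1+\epsilon_{j(t)})h(t-\ell(t))$. The functions $\exp(\pm\int_0^t|\epsilon_{j(s)}|\,ds)$ are a supersolution and a subsolution, respectively. Thus
$$|\log h(T)|\le\tfrac43\sigma\int_0^T\lambda_{j(t)}\,dt\le\sigma^2Y(\sigma).$$
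Since $p(\sigma)=(1+\epsilon_N)e^Th(T)$, part (b) follows. ∎

Set $\eta=1/200$ and $\bar\lambda=\max_{k\le N}\lambda_k$. The first case of the next lemma explains why large nonnegative weights do not help. Putting more weight on a residual also creates more delay.

**Lemma 4.3.** *Suppose that $\bar\lambda\le\eta$ and that at least one of the following holds:*

$$\text{(I)}\quad\sum_{k\le N}\lambda_k^2\le\eta^2,\qquad\qquad\text{(II)}\quad\bar\lambda\,u(1)\le1.$$

*Then*

$$Y(\sigma)\le\eta X(\sigma)+\frac2\sigma,\qquad0<\sigma\le1. \tag{4.6}$$

*Proof.* Under (II), $Y(\sigma)\le2\bar\lambda u(\sigma)/\sigma\le2/\sigma$.

Assume (I). Let $T_j$ be the measure of the set $\{t:j(t)=j\}$. This set lies in $[t_{j-1},\infty)$, and $\ell(t)=t-t_{j-1}$ on it. With $\psi(x)=\int_0^x\min\{1,s\}\,ds$, it follows that
$$X(\sigma)\ge\sum_j\psi(KT_j).$$
For $x\ge0$ and $0\le y\le1$ we have $xy\le\psi(x)+y^2/2$. Taking $x=KT_j$ and $y=\lambda_j/\eta$ gives
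$$Y(\sigma)=\sum_j\lambda_jKT_j\le\eta X(\sigma)+\frac1{2\eta}\sum_j\lambda_j^2\le\eta X(\sigma)+\frac\eta2.\qquad\blacksquare$$

### 4.2. A lower bound on the imaginary axis

Set $\delta=e^{-1001}$ and $c_*=\delta^8e^{-24}$.

**Proposition 4.4.** *Under the hypotheses of Lemma 4.3,*
$$J:=\int_0^1\omega^2|p(i\omega)|^2\,d\omega\ge c_*.$$

*Proof.* We may assume $J\le1$. Write $\log^+=\max\{0,\log\}$.

*Step 1: normalization.* Let
$$m=\max_{0<r\le\delta}\frac{u(r)-2\log(\delta/r)}{r}.$$
The quotient tends to $-\infty$ as $r\downarrow0$, so the maximum is attained at some $r_0\in(0,\delta]$. Since $m\ge u(\delta)/\delta$ and $u(r)/r$ is nonincreasing,

$$u(r)-mr\le2\log^+(\delta/r)\quad\text{for all }r>0,\qquad\text{with equality at }r=r_0. \tag{4.7}$$

Put $d(r)=mr-u(r)$ and $D=d(2)$. Then $d(r)\ge0$ for $r\ge\delta$, and in particular $D\ge0$. We have no upper bound on $D$, but it will cancel in Step 3.

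By (4.4) with $K=2/\sigma$, and by (4.7),

$$X(\sigma)\le5\big(D-Kd(\sigma)\big)\le5D+\frac{20}\sigma\log^+\frac\delta\sigma,\qquad0<\sigma\le1. \tag{4.8}$$

For $r\in[2\delta,1]$, apply (4.5) with $\sigma=r/2$ and $K=4/r$:
$$D-Kd(r/2)\le\tfrac54K^2\big(d(r)-2d(r/2)\big).$$
Since $d(r/2)\ge0$, this gives

$$d(r)\ge\frac{r^2D}{20},\qquad2\delta\le r\le1. \tag{4.9}$$

*Step 2: pointwise estimates.* The function
$$V(z)=\log|z^2p(z)|-m\operatorname{Re}z$$
is subharmonic near the closed unit disc, and $V(\bar z)=V(z)$.

At $r_0$, inequalities (4.6) and (4.8) give
$$r_0^2Y(r_0)\le\frac{r_0^2D}{40}+\frac{r_0}{10}\log\frac\delta{r_0}+2r_0\le\frac{r_0^2D}{40}+1.$$
Lemma 4.2(b) and the equality in (4.7) then yield

$$V(r_0)\ge2\log\delta-2-\frac{r_0^2D}{40}. \tag{4.10}$$

On the slit $2\delta\le r\le1$, we have $X(r)\le5D$. Lemma 4.2(b), (4.6) and (4.9) give

$$V(r)\le-\frac{r^2D}{20}+r^2\Big(\frac D{40}+\frac2r\Big)+1\le3-\frac{r^2D}{40}. \tag{4.11}$$

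On the arc $|z|=1$ with $\sigma=\operatorname{Re}z>0$, Lemma 4.2(a) and (4.6)–(4.8) give

$$V(z)\le2\log^+\frac\delta\sigma+(1+\eta)X(\sigma)+\frac2\sigma+1\le6D+\frac{23\log^+(\delta/\sigma)+3}{\sigma}. \tag{4.12}$$

*Step 3: integration.* Take $\nu$, $A$ and $\mathcal I$ from Lemma 2.5. By (4.11) and the choice of $\delta$,
$$\int_{\rm slit}V\,d\nu\le3-\frac{AD}{40}\int_{2\delta}^1(r^{-1}-r^3)\,dr\le3-25AD.$$
By (4.12) and $A\le2\delta^2$,
$$\int_{\rm arc}V\,d\nu\le24AD+8A(23\delta+3)\le24AD+1.$$
On the imaginary segment, $e^{2V(i\omega)}=\omega^4|p(i\omega)|^2$, so
$$\int_{\mathcal I}e^{2V}d\nu\le2r_0J\le J/2.$$
Jensen's inequality, together with $\nu(\mathcal I)\ge1/2$ and $J\le1$, gives
$$\int_{\mathcal I}V\,d\nu\le\frac{\nu(\mathcal I)}2\log\frac{J}{2\nu(\mathcal I)}\le\frac14\log J.$$
Insert these three bounds and (4.10) into $V(r_0)\le\int V\,d\nu$. Since $r_0^2\le2A$,
$$2\log\delta-2-AD\le4-AD+\tfrac14\log J.$$
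Hence $J\ge\delta^8e^{-24}$. ∎

### 4.3. The main theorems

On $\ell^2$, define
$$(Bx)(i)=x(i+1)-x(i-1),\qquad i\ge1,\qquad x(0):=0.$$
The operator $B$ is skew-symmetric and $\|B\|\le2$. After complexification, a diagonal unitary change of basis turns $B$ into $\sqrt{-1}$ times the free Jacobi matrix. The spectral measure of that matrix at the first unit vector $\mathbf e$ is the semicircle law. Thus

$$\|f(-B)\mathbf e\|^2=\frac1{2\pi}\int_{-2}^2|f(i\omega)|^2\sqrt{4-\omega^2}\,d\omega \tag{4.13}$$

for every real rational function $f$ without poles on the imaginary axis.

All our hard problems use $F=\frac L2B$, the zero $x^*=0$, and $\|x_0\|=R$. They satisfy Assumption 2.1. In the proofs we normalize $F=B$ and $R=1$. This multiplies all weights by $L/2$ and all residuals by $2/(LR)$.

For $0<\rho\le1$, let $\tau\in(0,1)$ solve $\tau^{-1}-\tau=\rho$, and let $v=(\tau^i)_{i\ge1}$. Direct calculation gives
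$$\tau\ge e^{-\rho/2},\qquad(\rho I+B)v=\mathbf e,\qquad\|v\|^2=\tau/\rho\le1/\rho.$$
Consider any run from $x_0=v/\|v\|$. The operator $I+aB$ is invertible for every real $a$. Hence $y_k=p_k(-B/\rho)x_0$, where $p_k$ is generated by (4.1) with the *scaled weights* $\rho a_{k,j}$ and $\rho b_{k,j}$. Restricting (4.13) to $|\omega|\le\rho$ gives

$$\|By_k\|^2\ge\frac{\rho\sqrt3}{2\pi}\int_{-\rho}^{\rho}\frac{\omega^2|p_k(i\omega/\rho)|^2}{\rho^2+\omega^2}\,d\omega\ge\frac{\rho^2}4\int_0^1\omega^2|p_k(i\omega)|^2d\omega. \tag{4.14}$$

Let $c=\eta\sqrt{c_*}/4$.

**Theorem 4.5** (Look-ahead law). *Let $L,R,S>0$. There are a skew-symmetric linear mapping $F$ on $\ell^2$ with $\|F\|\le L$, and a point $x_0$ with $\|x_0\|=R$, such that every run from $x_0$ with $\sum_k\lambda_k^2\le S^2$ satisfies*

$$\min\{\|F(y_k)\|,\|F(x_k)\|\}\ge cR\min\{L,1/S\}\qquad\text{for all }k. \tag{4.15}$$

*For explicit runs, the bound at $y_1,\dots,y_N$ also holds for such a problem in $\mathbb R^n$, for any $n\ge N+1$.*

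*Conversely, under Assumption 2.1, the proximal point method with any steps satisfying $\sum_{k\le N}\lambda_k^2=S^2$ has $\|F(x_N)\|\le R\min\{L,1/S\}$.*

*Proof.* After normalization the budget is $LS/2$. Take $\rho=\min\{1,2\eta/(LS)\}$ and $x_0=v/\|v\|$. The scaled weights satisfy condition (I) of Lemma 4.3. Apply Proposition 4.4 to the first $k$ steps. By (4.14), $\|By_k\|\ge\rho\sqrt{c_*}/2$. Undoing the normalization gives the bound at $y_k$. For $x_k$, stop the run after step $k$ and append $y_{k+1}=x_k$, which has zero look-ahead.

In an explicit run, $y_1,\dots,y_N$ lie in the span of $x_0,Bx_0,\dots,B^{N-1}x_0$. The orthogonal compression of $B$ to the span of $x_0,\dots,B^Nx_0$ is skew-symmetric, has norm at most $2$, and agrees with $B$ on the smaller span. It therefore produces the same evaluation points and residuals. Extending it by zero gives a problem in any dimension $n\ge N+1$.

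The converse is Lemma 2.4. ∎

In particular, a prescribed sequence of look-ahead bounds allows some run to drive the residual to zero on every problem satisfying Assumption 2.1 if and only if the sequence is not square summable.

An explicit method cannot perform a long proximal step with one evaluation. The next theorem determines the resulting loss.

**Theorem 4.6** (Explicit methods). *Let $L,R,\Lambda>0$, $N\ge1$ and $n\ge N+1$, and let $\varphi$ be given by (3.2). There are a skew-symmetric linear mapping $F$ on $\mathbb R^n$ with $\|F\|\le L$, and a point $x_0$ with $\|x_0\|=R$, such that every explicit run with $\lambda_k\le\Lambda/L$ for $k\le N$ satisfies*

$$\min_{k\le N}\|F(y_k)\|\ge\frac{cLR}{\varphi(N,\Lambda)}.$$

*Conversely, Algorithm 1 is such a run, and it reaches a residual of at most $8LR/\varphi(N,\Lambda)$ on every problem satisfying Assumption 2.1.*

*Proof.* The converse is Proposition 3.2. By the compression argument above, it suffices to prove the lower bound in $\ell^2$.

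*Case 1: $\Lambda\le1$.* Apply Theorem 4.5 with $S=\Lambda\sqrt N/L$.

*Case 2: $1\le\Lambda\le N$.* Normalize as before, and take $\rho=\eta/\sqrt{\Lambda N}$ and $x_0=v/\|v\|$. The scaled look-ahead satisfies $\bar\lambda\le\rho\Lambda\le\eta$. Fix $k\le N$. If $\|By_k\|\ge\rho$, the claim holds at $y_k$, so assume $\|By_k\|<\rho$.

The function $zp_k(z/\rho)$ is a polynomial of degree at most $N$. For each $j$, the vector $(-B)^jv$ agrees with $\rho^jv$ in all coordinates $i\ge j+1$. Keeping only the coordinates $i\ge N+1$, we obtain
$$\|By_k\|\ge\rho\,|p_k(1)|\,\tau^N.$$
Hence $|p_k(1)|\le e^{N\rho/2}$.

Now use Section 4.1 for the first $k$ steps with the scaled weights. We have $Y(1)\le2\bar\lambda u(1)\le u(1)/2$, so Lemma 4.2(b) gives
$$\tfrac12u(1)-1\le\log p_k(1)\le\tfrac12N\rho.$$
Therefore
$$\bar\lambda u(1)\le\rho\Lambda(N\rho+2)\le\eta^2+2\eta\le1,$$
which is condition (II). Proposition 4.4 and (4.14) give $\|By_k\|\ge\rho\sqrt{c_*}/2$. In the original units this is $cLR/\sqrt{\Lambda N}$.

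*Case 3: $\Lambda\ge N$.* This is the classical Krylov bound (cf. [10]). Let $x_0$ have its first $3N$ coordinates equal to $1$ and the others zero. Then $Bx_0$ is supported on $\{1,3N,3N+1\}$, so $(B^jx_0)(2N)=0$ for $1\le j\le N-1$. For every $k\le N$ it follows that
$$1=y_k(2N)=\sum_{i=1}^N(By_k)(2i-1)\le\sqrt N\,\|By_k\|.$$
Since $\|x_0\|=\sqrt{3N}$, rescaling gives $\|F(y_k)\|\ge LR/(2\sqrt3N)$. ∎

Solving for $N$ gives the evaluation count in contribution (ii). Theorem 4.6 also shows that, for $1/2\le\vartheta\le1$ and large $N$, a worst-case residual of order $LRN^{-\vartheta}$ requires $\Lambda$ of order $N^{2\vartheta-1}$, and that this order suffices.

## 5. Application to Inertial Multi-Step Methods

Starting from $\tilde x_0=\tilde x_1$, consider the iteration

$$w_k=\tilde x_k+\sum_{i=1}^k\theta_{k,i}(\tilde x_i-\tilde x_{i-1}),\qquad z_k=w_k+\alpha_kd_k,\qquad\tilde x_{k+1}=w_k-\xi_kF(z_k). \tag{5.1}$$

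Here $\theta_{k,i},\alpha_k,\xi_k\ge0$, and $d_k$ is a linear combination of the residuals at $w_1,z_1,\dots,w_k,z_k$. We call the $\ell^1$ norm of the coefficients of such a combination its *mass*.

**Corollary 5.1.** *Let $\mu_k$ bound the mass of $d_k$. On the problem of Theorem 4.5, every iteration (5.1) with $\sum_k\alpha_k^2\mu_k^2\le S^2$ satisfies*
$$\min\{\|F(w_k)\|,\|F(z_k)\|\}\ge cR\min\{L,1/S\}\qquad\text{for all }k.$$

*Proof.* By induction, $\tilde x_{k+1}-\tilde x_k$ and $w_{k+1}-w_k$ are combinations of $F(z_1),\dots,F(z_k)$ with nonpositive coefficients. So (5.1) is a run with evaluation points $w_1,z_1,w_2,z_2,\dots$ and base points $x_{2k-2}=x_{2k-1}=w_k$. The look-ahead is zero at $w_k$ and at most $\alpha_k\mu_k$ at $z_k$. Theorem 4.5 applies. ∎

The bound involves neither the inertial coefficients nor the correction lengths $\xi_k$. One may take $\mu_k=1$ for the extragradient direction $-F(w_k)$ and for the proximal direction $-F(z_k)$. One may take $\mu_k=1/(1-\beta)$ for the conjugate-gradient-type direction $d_k=-F(w_k)+\beta_kd_{k-1}$ with $d_0=0$ and $|\beta_k|\le\beta<1$.

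AIMSPM [14] is the case of (5.1) with one inertial term, $0\le\theta_k\le\theta_{\max}$, $\|w_k-\tilde x_k\|\le\varepsilon_k$, and

$$d_k=-g_k+\beta_k\Big(\bar s_{k-1}-\frac{\langle g_k,\bar s_{k-1}\rangle}{\|g_k\|^2}g_k\Big),\qquad\xi_k=\frac{\langle F(z_k),w_k-z_k\rangle}{\|F(z_k)\|^2}.$$

Here $g_k=F(w_k)$, and $\bar s_{k-1}$ is a convex combination of differences $w_i-w_{i-1}$ with $i\le k$. The line search gives $\alpha_k\le\bar\alpha$, where $\bar\alpha$ is the initial trial step, and the safeguard gives $\|d_k\|\le(1+\kappa)\|g_k\|$. We take $w_0=\tilde x_0=\tilde x_1$.

**Corollary 5.2.** *Fix the parameters of AIMSPM with $\theta_{\max}<1$ and $|\beta_k|\le\bar\beta$. Let $L>0$ and $R\ge\sum_k\varepsilon_k$. There is $c'>0$, depending only on $L$ and the parameters, with the following property. For every $N$, some problem in $\mathbb R^{2N+1}$ satisfying Assumption 2.1 has*
$$\min_{k\le N}\min\{\|F(w_k)\|,\|F(z_k)\|\}\ge c'R/\sqrt N.$$

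*Proof.* Put
$$\Gamma=\frac4c,\qquad\mu=\frac{\bar\alpha(1+\kappa)\Gamma}{1-\theta_{\max}},\qquad\lambda=\bar\alpha\big(1+\bar\beta\mu(1+\Gamma)\big),$$
and let $S=\max\{1/L,\bar\alpha(1+\kappa),\lambda\sqrt N\}$. Take the problem of Theorem 4.5 for $2N$ evaluation points, with budget $S$ and Lipschitz bound $1/S\le L$.

The projection step does not increase the distance to a solution [14, Lemma 4.3]. Hence $\|w_k\|\le2R$ and $\|z_k\|\le4R$, so all residuals are at most $4R/S$.

We show by induction that each $z_k$ with $k\le N$ has look-ahead at most $\lambda$. Suppose this holds for $z_1,\dots,z_{k-1}$. By Theorem 4.5, the residuals at $w_1,z_1,\dots,z_{k-1},w_k$ are at least $cR/S$. Any two of them therefore have norms within a factor $\Gamma$ of each other. For $i<k$ this gives
$$\xi_i\le\frac{\|w_i-z_i\|}{\|F(z_i)\|}\le(1-\theta_{\max})\mu.$$
It follows from (5.1) that all differences $\tilde x_i-\tilde x_{i-1}$ and $w_i-w_{i-1}$ with $i\le k$ have mass at most $\mu$. So $\bar s_{k-1}$ has mass at most $\mu$ and norm at most $\mu\Gamma\|g_k\|$. Hence $\alpha_kd_k$ has mass at most $\lambda$, which completes the induction.

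Theorem 4.5 now bounds all $2N$ residuals below by $cR/S$. ∎

The settings used in [14], namely $\theta_{\max}=0.3$ and $|\beta_k|\le1$, satisfy the parameter conditions of Corollary 5.2.

## 6. Conclusion

For linear-span methods on high-dimensional Lipschitz monotone equations, the look-ahead budget determines the best worst-case residual up to absolute constants. When implicit steps are allowed, the proximal point method is optimal for every budget sequence. For explicit methods with a uniform budget, the optimal rate passes through the three regimes of (3.2), and an anchored projection method attains all of them. Memory and nonnegative inertia do not change these orders. We have not determined the best constants, nor the corresponding laws in fixed dimension or under strong monotonicity.
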